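# CONVERGENCE AND FAILURE OF THE FEDOROV PROCEDURE WITH OPTIMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

The Fedorov procedure for $L$-optimal designs is often accelerated by optimizing all weights after each new point and deleting the points of weight zero. We show that this can destroy convergence, even when every design generated is nonsingular. With $k$ parameters and $L$ of rank $s$, such nonsingular sequences approach the optimal value in every model if and only if $k-s\le1$. In specially constructed models the efficiency stays arbitrarily near zero. One of these has polynomial regression functions, and in another the procedure fails for almost every $c$-optimality criterion in an open set. Retaining a fraction $\varepsilon_n\downarrow0$ of the starting design restores convergence in every model if and only if $\sum\varepsilon_n=\infty$.

## 1. Introduction.

The procedures of Wynn (1970) and Fedorov (1972) improve a design by moving some mass to the point where the criterion falls most steeply. Tsay (1977) proved that Fedorov's procedure reaches the $L$-optimal value whether or not the limit is singular. Atwood (1980) obtained such a theorem for a wider class of criteria and sequences. For prescribed step lengths, see Wu and Wynn (1978).

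These procedures are slow. The usual remedy is to choose the new point in the same way, find the best weights on the enlarged support, and discard the points which receive none. This scheme underlies methods of Wu (1978) and Yang, Biedermann and Tang (2013), and is known in optimization as simplicial decomposition (von Hohenbalken (1977)). Each step gains at least as much as a Fedorov step from the same design, so one would expect Tsay's theorem to carry over. However, the convergence proofs known to us need a finite design space, retention of all past points, or information matrices bounded away from singularity. Likewise, Studden and Tsay (1976) prove convergence of the related Remez exchange for estimating $c'\theta$ under a condition which excludes singular designs.

We show that Tsay's theorem does not carry over, and determine for which ranks of $L$ it does. Failure is already possible in estimating one linear function of three parameters. It requires no ties, and the criterion decreases strictly at every step. It is thus closer to the jamming of gradient methods (Wolfe (1972)) than to the cycling of the simplex method (Beale (1955)), although our examples are built around degenerate cycles. We also determine how much of the starting design must be retained to prevent it.

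Let $f=(f_1,\dots,f_k)'$ have linearly independent continuous components on a compact space $X$, and let an observation at $x$ have mean $\theta'f(x)$ and constant variance. A design $\xi$ is a probability measure on $X$, and $M(\xi)=\int ff'\,d\xi$. A criterion of *rank* $s\ge1$ is $L(D)=\operatorname{tr}K'DK$, where $K$ is $k\times s$ of rank $s$. Thus $k-s$ is the number of nuisance parameters. Write
$$L(\xi)=\lim_{t\downarrow0}L\{(M(\xi)+tI)^{-1}\},\qquad L^*=\min_\xi L(\xi).$$
The *efficiency* of $\xi$ is $L^*/L(\xi)$. For nonsingular $\xi$ put
$$\phi(x,\xi)=|K'M^{-1}(\xi)f(x)|^2,\qquad d(x,\xi)=f'(x)M^{-1}(\xi)f(x).$$

Section 2 states the theorems and proves their positive parts. The examples in Section 3 prove the rest.

## 2. Results.

Let $\xi_0$ be nonsingular with finite support. The *procedure with optimal weights* chooses a point $x_n$ maximizing $\phi(x,\xi_n)$, and then
$$\xi_{n+1}\ \text{ minimizing } L(\xi) \text{ among the designs on }\ \operatorname{supp}\xi_n\cup\{x_n\}. \tag{2.1}$$
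At a singular design $\phi$ is undefined and the procedure stops. We do not count this as a failure. Call a sequence *regular* if it is infinite and all its members are nonsingular.

**THEOREM 1.** *Let $L$ have rank $s$.*

(a) *If $k-s\le1$, then in every model each regular sequence generated by* (2.1) *satisfies $L(\xi_n)\to L^*$.*

(b) *If $k-s\ge2$, there are a continuous $f$ on $[0,1]$ and a design $\xi_0$ for which all $x_n$ and $\xi_n$ are uniquely determined, the sequence is regular, and $\lim L(\xi_n)>L^*$.*

Tsay's proof rests on the fact that a Fedorov sequence retains part of $\xi_0$. Given $1>\varepsilon_1\ge\varepsilon_2\ge\cdots\to0$, define the *safeguarded procedure* by adding to (2.1) the constraint $\xi_{n+1}\ge\varepsilon_{n+1}\xi_0$.

**THEOREM 2.** (a) *If $\sum\varepsilon_n=\infty$, then for every model and every $L$ each safeguarded sequence is regular and satisfies $L(\xi_n)\to L^*$.*

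(b) *If $\sum\varepsilon_n<\infty$ and $\eta>0$, there are a continuous $f$ on $[0,1]$ with $k=5$, a criterion of rank one and a design $\xi_0$ for which the safeguarded sequence is unique, is regular, and has efficiency below $\eta$ for all $n$.*

Part (a) is an adaptation of Tsay's argument. Part (b) shows that the divergent series in that argument is necessary. The next theorem shows that neither smoothness of $f$ nor a small random perturbation of the criterion is by itself a substitute.

**THEOREM 3.** *Let $\eta>0$, and consider* (2.1) *with $L(D)=c'Dc$.*

(a) *There are polynomials $f_1,\dots,f_5$ on $[0,1]$, a vector $c$ and a design $\xi_0$ for which the sequence is unique, is regular, and has efficiency below $\eta$ for all $n$.*

(b) *There are a continuous $f$ on $[0,1]$ with $k=8$, a design $\xi_0$ and a nonempty open set $U\subset\mathbb R^8$ with the following property. For every $c\in U$ outside a countable union of hyperplanes, every sequence generated from $\xi_0$ is regular and has efficiency below $\eta$ for all $n$.*

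We use two known facts. If a nonsingular design $\xi$ is optimal among the designs on its own finite support, then $\phi(x,\xi)=L(\xi)$ on that support (Fedorov (1972)). Also, every nonsingular $\xi$ satisfies
$$\max_x\phi(x,\xi)-L(\xi)\ge L(\xi)-L^* \tag{2.2}$$
(Kiefer (1974); Tsay (1977), Lemma 2).

We also need two lemmas. The first is the usual estimate for a Fedorov step, and the second is a form of the theorem of Elfving (1952).

**LEMMA 1.** *Let $M$ be positive definite and let $|K'M^{-1}v|^2\ge(1+r)L(M^{-1})$, where $0<r\le1$. Put $d=v'M^{-1}v$, $t=r/(3d)$ and $M_t=(M+tvv')/(1+t)$. Then*
$$L(M_t^{-1})\le\{1-r^2/(6d)\}\,L(M^{-1}).$$

PROOF. The formula for the inverse after a change of rank one gives
$$L(M_t^{-1})=(1+t)\{L(M^{-1})-t|K'M^{-1}v|^2/(1+td)\}.$$
Since $(1+r)/(1+r/3)\ge1+r/2$, the ratio of this to $L(M^{-1})$ is at most $(1+t)(1-t-tr/2)\le1-tr/2$. ∎

**LEMMA 2.** *Let $T$ be a finite set of regression vectors containing a basis $v_1,\dots,v_k$. Suppose that $|h'v_i|=1$ for each $i$, that $|h'v|<1$ for the other $v\in T$, and that*
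$$c=\sum\lambda_i(h'v_i)v_i\quad\text{with all }\lambda_i>0.$$
*Let $P$ be nonnegative definite, with $Ph=\sum\pi_i(h'v_i)v_i$ and $\pi_i<\lambda_i/c'h$ for all $i$. (This holds for $P=0$.)*

*Then $c'(P+M(\nu))^{-1}c$ has exactly one minimizer $\nu$ among the designs on $T$. Its support is $\{v_1,\dots,v_k\}$, the minimum is $(c'h)^2/(1+h'Ph)$, and $(P+M(\nu))^{-1}c$ is a positive multiple of $h$.*

PROOF. Put $M=P+M(\nu)$. If the criterion is finite, then $c=Mu$ for some $u$, and its value is $u'Mu$. By the Schwarz inequality,
$$u'Mu\ge\frac{(c'h)^2}{h'Mh}\ge\frac{(c'h)^2}{1+h'Ph}.$$
Equality holds exactly when $\nu$ is carried by the $v_i$ and $Mh=c\,(1+h'Ph)/c'h$. This forces
$$\nu(v_i)=\lambda_i(1+h'Ph)/c'h-\pi_i .$$
These numbers are positive. They sum to one because $\sum\lambda_i=c'h$ and $\sum\pi_i=h'Ph$. ∎

At a design given by Lemma 2, the next point of the procedure is therefore a maximizer of $|h'f(x)|$.

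PROOF OF THEOREM 1(a). Write $L_n$, $M_n$, $d_n$ for $L(\xi_n)$, $M(\xi_n)$, $d(x_n,\xi_n)$. Suppose that $L_n\downarrow L_\infty>L^*$. By (2.2) there is an $r\in(0,1]$ with
$$\phi(x_n,\xi_n)\ge(1+r)L_n\quad\text{for all }n. \tag{2.3}$$
Lemma 1 gives $L_{n+1}\le\{1-r^2/(6d_n)\}L_n$. Hence $L_n$ decreases strictly and $d_n\to\infty$. For $n\ge1$ the design $\xi_n$ is optimal on its support, so $x_n\in\operatorname{supp}\xi_{n+1}$.

If $s=k$, the inequality $L_n\le L_0$ bounds $M_n^{-1}$, which contradicts $d_n\to\infty$.

Let $s=k-1$. Change parameters so that $K'=(I,0)$, and write $f'=(y',z)$ with $z$ scalar. Put $y_n=y(x_n)$, $z_n=z(x_n)$ and
$$\mu_n=\int z^2d\xi_n,\qquad b_n=\mu_n^{-1}\int yz\,d\xi_n,\qquad C_n=\int yy'd\xi_n-\mu_nb_nb_n'.$$
Then
$$L_n=\operatorname{tr}C_n^{-1},\qquad \phi(x,\xi_n)=|C_n^{-1}(y-b_nz)|^2,\qquad M_n\ge\operatorname{diag}(C_n,0).$$
The $C_n$ lie in a compact set of positive definite matrices. Since $\det M_n=\mu_n\det C_n$ and $d_n\to\infty$, we have $\mu_n\to0$.

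The design $(\xi_n+\xi_{n+1})/2$ is allowed in (2.1), so $L_{n+1}\le\operatorname{tr}\{(C_n+C_{n+1})/2\}^{-1}$. By compactness and the strict convexity of $\operatorname{tr}C^{-1}$,
$$C_{n+1}-C_n\to0. \tag{2.4}$$
Let $\zeta=\max|z|>0$ and $\beta_n=|C_n^{-1}b_n|$. Comparing $\phi^{1/2}$ at $x_n$ with its value at a point where $|z|=\zeta$, we obtain
$$\beta_n(\zeta-|z_n|)=O(1). \tag{2.5}$$

We claim that $\liminf|z_n|>0$. Otherwise take a subsequence along which $z_n\to0$, $y_n\to\bar y$, $C_n\to C$, and $f(x_{n+1})$ converges. Along it $\beta_n$ is bounded by (2.5), so (2.3) gives
$$|C^{-1}\bar y|^2\ge(1+r)L_\infty. \tag{2.6}$$
Since $x_n\in\operatorname{supp}\xi_{n+1}$,
$$|C_{n+1}^{-1}(y_n-b_{n+1}z_n)|^2=L_{n+1}\to L_\infty .$$
By (2.4) and (2.6) this requires $\beta_{n+1}\to\infty$. Then (2.5) gives $|z_{n+1}|\to\zeta$.

For a small fixed $t>0$, mix $\xi_{n+1}$ and the unit masses at $x_n$ and $x_{n+1}$ in the proportions $1-t-t^2$, $t$, $t^2$. This design is a candidate for $\xi_{n+2}$. Its information matrix is at least
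$$(1-t-t^2)\operatorname{diag}(C_{n+1},0)+tf(x_n)f'(x_n)+t^2f(x_{n+1})f'(x_{n+1}).$$
The limit of this matrix is nonsingular, with Schur complement $(1-t-t^2)C+t\bar y\bar y'$. Hence
$$L_\infty\le\operatorname{tr}\{(1-t-t^2)C+t\bar y\bar y'\}^{-1}=L_\infty+t(L_\infty-|C^{-1}\bar y|^2)+O(t^2).$$
This contradicts (2.6) and proves the claim.

It follows that, for some $a>0$, every point ever used has either $z=0$ or $|z|\ge a$, and that $z_n=0$ only finitely often. The part of $\operatorname{supp}\xi_n$ on which $z=0$ is therefore a fixed set $T$ for all $n\ge n_0$, where $n_0\ge1$. Also $\xi_n(T)\ge1-\mu_n/a^2\to1$.

Let $\nu_n$ be $\xi_n$ conditioned on $T$. Then $C_n\le\int yy'd\nu_n+o(1)$, and $z=0$ on $T$, so $\limsup L(\nu_n)\le L_\infty$. But $\nu_n$ is a design on $\operatorname{supp}\xi_{n_0}$, so $L(\nu_n)\ge L_{n_0}>L_\infty$. This contradiction completes the proof. ∎

PROOF OF THEOREM 2(a). All $\varepsilon_n$ are positive, so the sequence is regular, and $d_n\le\bar d/\varepsilon_n$ with $\bar d=\max_xd(x,\xi_0)$. Since $\varepsilon_n$ does not increase, neither does $L_n$.

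Suppose that $\lim L_n>L^*$. By (2.2) there is an $r\in(0,1]$ with $(1-\varepsilon_n)\phi(x_n,\xi_n)\ge(1+r)L_n$ for large $n$. Let $\xi(x_n)$ be the unit mass at $x_n$. For each $t>0$ the design
$$[\xi_n+t\{(1-\varepsilon_n)\xi(x_n)+\varepsilon_n\xi_0\}]/(1+t)$$
is a candidate for $\xi_{n+1}$. Lemma 1 with $v=(1-\varepsilon_n)^{1/2}f(x_n)$ gives
$$L_{n+1}\le\{1-r^2\varepsilon_n/(6\bar d)\}L_n.$$
Thus $L_n\to0$, a contradiction. ∎

REMARK. In all the examples below, optimizing the weights reverses the sign of $h'v_i$ at a support point of small weight. The simplex exchange for $c$-optimality (Harman and Jurík (2008)) keeps these signs fixed, so the examples do not apply to it. Nor do we claim failure in the classical models: the polynomials of Theorem 3(a) are specially chosen.

## 3. Examples.

Except in Example 3, we describe a model by a compact spanning set $F$ of regression vectors. Such a set equals $f(Z)$ for a closed $Z\subset[0,1]$ containing $0$ and $1$ and a continuous $f$. If $F$ is countable, $f$ can be taken one-to-one on $Z$. Extend $f$ linearly across the gaps of $Z$. Since $\phi$ is a convex function of $f(x)$, a unique maximizing vector in $F$ remains the unique maximizing vector. Also $L^*$ does not increase. It therefore suffices to work on $F$.

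**Example 1.** This proves Theorem 1(b). First let $k=3$ and $L(D)=c'Dc$ with $c=(1,1,1)'$. Let $e_n$ denote the unit vectors, with indices taken modulo 3. For a small $\kappa>0$ define
$$t_0=\kappa,\qquad t_1=\kappa/2,\qquad 2t_n+t_{n-1}+t_{n-2}=0.$$
Then $|t_n|\le\kappa$, and $t_n\to0$ because the characteristic roots have modulus $2^{-1/2}$. By induction $2^nt_n/\kappa$ is an odd integer. Hence the $t_n$ are distinct and nonzero, and
$$\Delta_n=\inf_{j\ne n}(t_j-t_n)^2>0.$$
For a small $\mu>0$ put $\delta_{-1}=1$ and $\delta_n=\mu\min(\Delta_n,\Delta_{n+1},\delta_{n-1})$. Define
$$\alpha(t)=3(1+t),\qquad \gamma(t)=\tfrac12\exp(\tfrac32t+\tfrac34t^2),\qquad w(t)=t+2/\alpha(t),$$
and, with $u_n=e_n-t_nc$,
$$p_n=c-\alpha(t_n)u_n,\qquad q_n=(1-\delta_n)\{c+\gamma(t_n)u_n\}+\delta_n^2e_{n-1}.$$
Let $F$ consist of these vectors and their six limits $c-3e_j$ and $c+\frac12e_j$.

For $n\ge2$ consider the bases
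$$B_n=(q_{n-1},\,p_{n-1},\,p_{n-2}),\qquad \tilde B_n=(q_{n-1},\,p_{n-1},\,-p_n).$$
Let $h_n$ and $\tilde h_n$ be the vectors having inner product $1$ with each member of $B_n$ and $\tilde B_n$, respectively. Start from the optimal design on $B_2$. We show that the successive supports are $B_2,\tilde B_2,B_3,\tilde B_3,\dots$, apart from the sign of $p_n$. The bases have uniformly bounded inverses, and all $O$-terms below are uniform.

*The coefficients of $c$ are positive.* If the $t$'s and $\delta$'s are set to zero, then $c=\frac67q_{n-1}+\frac17p_{n-1}$. So the first two coefficients in either basis are positive for small $\kappa$ and $\mu$. The functional $v\mapsto(e_{n-2}-e_n)'v$ vanishes at $c$ and $p_{n-1}$. It equals $\delta_{n-1}^2$ at $q_{n-1}$, and is negative at $p_{n-2}$ and at $-p_n$. Hence the third coefficient is positive too.

*The point added is $p_n$ at $B_n$, and $q_n$ at $\tilde B_n$.* With the $t$'s and $\delta$'s set to zero, $h_n=e_n$ and $\tilde h_n=(2e_n+e_{n-2})/3$. The inner products are then as follows.

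| | $j\equiv n$ | $j\equiv n-1$ | $j\equiv n-2$ |
|---|---|---|---|
| $h_n'p_j$ | $-2$ | $1$ | $1$ |
| $h_n'q_j$ | $3/2$ | $1$ | $1$ |
| $\tilde h_n'p_j$ | $-1$ | $1$ | $0$ |
| $\tilde h_n'q_j$ | $4/3$ | $1$ | $7/6$ |

For small $\kappa$ and $\mu$, we thus need only compare $p_n$ with the $p_j$, and $q_n$ with the $q_j$, for $j\equiv n$. The limits are included by taking $t_j=\delta_j=0$.

Keep the $t$'s, but set the $\delta$'s to zero for the moment. Solving for $h_n$ and $\tilde h_n$ gives
$$h_n'c=\tilde h_n'c=1,\quad h_n'u_{n-1}=h_n'u_{n-2}=0,\quad h_n'e_n=1+2t_n,\quad \tilde h_n'e_n=w(t_n). \tag{3.1}$$
For $j\equiv n$ it follows that
$$-h_n'p_j=3(1+t_n)^2-1-3(t_j-t_n)^2,\qquad \tilde h_n'q_j=1+\gamma(t_j)\{w(t_n)-t_j\}.$$
The derivative of $\gamma(t)\{w(t_n)-t\}$ is $\frac12\gamma(t)\alpha(t)\{w(t_n)-w(t)\}$, and $w$ has derivative $\frac13$ at zero. In both comparisons, therefore, the index $n$ beats $j$ by at least a fixed multiple of $(t_j-t_n)^2$.

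Restoring the $\delta$'s changes these differences by $O(\delta_{n-1}+\delta_n+\delta_j)$, which is $O(\mu)(t_j-t_n)^2$. For small $\mu$ the stated maximizers are unique.

*The remaining point is deleted.* By the table, $|\tilde h_n'p_{n-2}|<1$. By (3.1),
$$h_{n+1}'q_{n-1}=1-\delta_{n-1}+O(\delta_{n-1}^2+\delta_n)\in(0,1).$$

Lemma 2 now shows that the sequence is the one described, and that it is unique and regular. The values $(c'h_n)^2$ and $(c'\tilde h_n)^2$ tend to $1$. On the other hand, $c=\frac27\sum_j(c+\frac12e_j)$, so equal masses at these three vectors give $L=36/49$.

For general $k\ge s+2$, place $F$ in the first three coordinates of $\mathbb R^k$ and adjoin the other $k-3$ unit vectors. Take
$$L(D)=\mathbf 1'D\mathbf 1+\sum_{i=4}^{s+2}D_{ii},$$
where $\mathbf 1$ is the vector of ones. This criterion has rank $s$, and every criterion of rank $s$ is obtained from it by a change of parameters.

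Suppose that a design has mass $w_0$ on $F$, with conditional design $\nu$, and masses $w_i$ at the new vectors. Its value is
$$L^{(3)}(\nu)/w_0+\sum_{i\ge4}a_i/w_i,$$
where $L^{(3)}$ is the previous criterion and $a_i\in\{1,2\}$. The optimal masses are unique and positive, and give the value $\{L^{(3)}(\nu)^{1/2}+\sum a_i^{1/2}\}^2$. With these masses, $\phi/L$ is unchanged on $F$ and equals $1$ at the new vectors. Starting from the optimal design on $B_2$ and the new vectors, we obtain the same choices and a limit above $L^*$. ∎

**A construction for the remaining examples.** Write vectors as $v=(y,z_0,\dots,z_m)'$, where $m\ge3$. Let $c^\circ,e_0,\dots,e_m$ be the corresponding unit vectors. Fix a large $R\ge m$ and put $B=5R+1$.

A *state* $S=(a,N)$ consists of a small real number $a$ and a set $N\subset\{1,\dots,m\}$ with one or two elements. Define $h_S$ and $G(S)$ by
$$h_S'v=(B+a)y-\sum_{i=0}^mz_i+2\sum_{i\in N}z_i,\qquad G(S)=1+(4+2|N|)R+a+\tfrac12a^2.$$

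Let $c=(1,\omega_0,\dots,\omega_m)'$. Say that a vector $g$ *carries* $S$ if $y>0$, $h_S'g=1$, and
$$z_i/y<\omega_i\ \ (i\in N),\qquad z_i/y>\omega_i\ \ (i\notin N,\ 0\le i\le m).$$
In that case
$$c=g/y+\sum_i|z_i/y-\omega_i|\,(h_S'e_i)e_i. \tag{3.2}$$
So Lemma 2 applies to the basis $g,e_0,\dots,e_m$, provided that $|h_S'v|<1$ at the other available vectors.

Given states $S=(a,N)$ and $S^*=(a^*,N^*)$ with $N\cap N^*=\emptyset$, and small numbers $\tau_i$, define a vector $g(S,S^*,\tau)$ as follows. Put $y=1+a$, and $z_i=y\tau_i$ for $i\ge1$ outside $N$. Give the $z_i$ with $i\in N$ a common value. Determine this value and $z_0$ from
$$h_{S^*}'g=1,\qquad h_S'g=G(S).$$
We call $N$ the *class* of $g$. When $a$, $a^*$ and $\tau$ vanish, the common value and $z_0$ are $(3R,2R)$ if $|N|=1$, and $(2R,R)$ if $|N|=2$. They remain positive when these numbers are small.

For any state $\bar S=(\bar a,N)$ with the same set $N$,
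$$h_{\bar S}'g=G(\bar S)-\tfrac12(\bar a-a)^2. \tag{3.3}$$
If $\bar S$ has a set $\bar N\ne N$, then $h_{\bar S}'g$ is near $1+2\sum_{i\in N\cap\bar N}z_i$. Inspecting the cases shows that, when all $a$'s and $\tau$'s are small enough,
$$|h_{\bar S}'v|\le G(\bar S)-R/2 \tag{3.4}$$
for every $v$ of a class other than $\bar N$. The same bound holds for $v=c^\circ,e_0,\dots,e_m$.

To start at a state $S_0=(a_0,N_0)$, let $g^\circ$ have $y=1$, $z_0=B+a_0-m-1$, $z_i=-1$ on $N_0$, and $z_i=1$ for the other $i\ge1$. It carries $S_0$ for $c=c^\circ$. Let $\nu_0$ be the design on $g^\circ,e_0,\dots,e_m$ given by Lemma 2.

For a small $\kappa>0$, form $\xi_0$ from $\nu_0$ by multiplying the masses at the $e_i$ by $\kappa^2$, moving the mass at $g^\circ$ to $\kappa g^\circ$, and putting the remainder at the zero vector. Then
$$M(\xi_0)=\kappa^2M(\nu_0),\qquad M^{-1}(\xi_0)c^\circ\propto h_{S_0},$$
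and $|h_S'(\kappa g^\circ)|<1$ for all states.

In Examples 2 and 4, $F$ is the closure of the set consisting of $0,\kappa g^\circ,c^\circ,e_0,\dots,e_m$ and the vectors $g$ specified there.

**Example 2.** This proves Theorem 2(b). Take $m=3$ and $c=c^\circ$, and read the indices $1,\dots,m$ modulo $m$. With $\varepsilon_0=1$ and a small $\mu>0$, put
$$\sigma_n=\mu(\varepsilon_n+2^{-n}),\qquad a_n=5\sum_{j\ge n}\sigma_j,\qquad S_n=(a_n,\{n\}).$$
The $a_n$ are uniformly small because $\sum\varepsilon_n<\infty$.

For $n\ge1$ let $g_n=g(S_{n-1},S_n,\tau)$, with $\tau_i=-\sigma_n$ for $i\equiv n$ and $\tau_i=\sigma_n$ otherwise. Then $g_n$ carries $S_n$, and all coefficients in (3.2) are at least $\sigma_n$.

The $a_n$ decrease strictly to zero. By (3.3) and (3.4), $g_{n+1}$ is the unique maximizer of $|h_{S_n}'v|$ on $F$. Moreover,
$$h_{S_{n+1}}'g_n=1+(1+a_{n-1})(a_{n+1}-a_n+4\sigma_n)=1-(1+a_{n-1})\sigma_n\in(0,1). \tag{3.5}$$

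A safeguarded candidate for $\xi_n$ has the form $\varepsilon_n\xi_0+(1-\varepsilon_n)\nu$. Its information matrix is $(1-\varepsilon_n)(P_n+M(\nu))$, where
$$P_n=\varepsilon_n\kappa^2M(\nu_0)/(1-\varepsilon_n).$$
The numbers $\pi_i$ of Lemma 2 are $O(\kappa^2\varepsilon_n)$, while $\lambda_i\ge\sigma_n>\mu\varepsilon_n$. For small $\kappa$ the lemma therefore applies for every $n$. By induction the optimal $\nu$ is unique, with support $g_n,e_0,\dots,e_m$, and the next vector chosen is $g_{n+1}$. Finally,
$$L(\xi_n)\ge(B+a_n)^2/(1+h_{S_n}'P_nh_{S_n})\ge B^2/2,$$
whereas the unit mass at $c^\circ$ has $L=1$. It remains only to take $R$ so large that $2/B^2<\eta$. ∎

Two variants are worth recording, both with $\varepsilon_n=0$. Keeping only $g_1,\dots,g_n$ gives a design space of $n+7$ points in $\mathbb R^5$ on which $n$ steps leave the efficiency below $\eta$. So on finite spaces the number of steps has no bound in terms of $k$ and the desired efficiency alone.

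Also, for general $m$ the calculation (3.5) gives $0<h_{S_j}'g_n<1$ for $n<j\le n+m-2$. So the failure persists, with $k=m+2$, if the $m-3$ most recently deleted points remain available in (2.1).

**Example 3.** This proves Theorem 3(a). Again let $m=3$ and $c=c^\circ$. For $a$ in a small interval about zero, put
$$\Gamma_j(a)=g\big((a,\{j\}),\,(a/2,\{j+1\}),\,\tau\big),\qquad \tau_{j+1}=-a/20,\quad\tau_{j+2}=a/20.$$
These are three polynomial arcs. By (3.3) and (3.4), the open convex set
$$\Omega=\{v:|h_{(0,\{j\})}'v|<1+6R,\ j=1,2,3\}$$
contains $c^\circ$, the $e_i$, and the arcs except for the points $\Gamma_j(0)$.

Choose a smooth curve on $[0,1]$ which equals $\Gamma_j(x-\bar x_j)$ near three interior points $\bar x_j$, passes through $c^\circ,e_0,\dots,e_3$, and lies in $\Omega$ except at the $\bar x_j$. Approximate it in the $C^2$ norm by a polynomial curve $f$. By Hermite interpolation we may keep those five values, as well as the values and first two derivatives at the $\bar x_j$. For a close enough approximation, $|h_{(0,\{j\})}'f(x)|$ still has its unique maximum at $\bar x_j$, with second derivative $-1$.

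By (3.3) and the implicit function theorem, the maximizer at the state $(a,\{j\})$ is unique for small $a$ and equals $\bar x_j+a+O(a^2)$. The vector chosen is thus $\Gamma_j(a)+O(a^2)$. For small $a>0$ it carries a state $(a^*,\{j+1\})$ with $a^*=a/2+O(a^2)$. The calculation (3.5) shows that its inner product with the $h$ of the following state is $1-a/20+O(a^2)$, which lies in $(0,1)$.

Start from the optimal design on $e_0,\dots,e_3$ and $f(\bar x_1+a)$, with $a>0$ small. Lemma 2 then applies at every step, and the numbers $a$ decrease to zero. Hence $L(\xi_n)\ge B^2$ for all $n$, while $L^*\le1$. ∎

**Example 4.** This proves Theorem 3(b). The idea is to let the signs of the small coefficients in (3.2) perform a bisection search for $c$. Take $m=6$, read the indices $1,\dots,6$ modulo 6, and let $\rho>0$ be small. We consider $c=(1,\omega_0,\dots,\omega_6)'$ with all $|\omega_i|<\rho$.

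*The tree.* We build an infinite binary tree. A node $u$ of depth $n$ has an open box $Q_u$ of values of $(\omega_1,\dots,\omega_6)$ and a state $S_u=(a_u,N_u)$, where $N_u$ is $\{n\}$ or $\{n,n+3\}$. The root has box $(-\rho,\rho)^6$ and state $(0,\{6\})$.

At a node $u$ of depth $n$, define a point $\tau$ of the closed box. Let $\tau_{n+1}$ be the lower endpoint of its side and $\tau_{n+4}$ the midpoint of its side. Let every other $\tau_i$ be the upper endpoint. With $a^*$ to be chosen, put
$$g_u=g\big(S_u,(a^*,\{n+1\}),\tau\big).$$
The two children of $u$ are as follows.

- The first has the half of $Q_u$ where $\omega_{n+4}<\tau_{n+4}$, and state $(a^*,\{n+1\})$.
- The second has the half where $\omega_{n+4}>\tau_{n+4}$, and state $(a^*-2\tau_{n+4},\{n+1,n+4\})$.

Thus $g_u$ carries the state of whichever child's box contains $(\omega_1,\dots,\omega_6)$. Each side is halved once in six steps, so the sides at depth $n$ are at most $\rho_n=4\rho\,2^{-n/6}$. We use this notation also for $n=-1$.

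*The choice of $a^*$.* Put $V_u(\omega)=a_u+2\sum_{i\in N_u}\omega_i$, and let $\bar V_u$ be its value at the centre $\omega^u$ of $Q_u$. Choose $a^*$ so that the first child has
$$\bar V=\bar V_u-D_u-E_u,\qquad 17\rho_{n-1}\le D_u\le18\rho_{n-1},$$
where $E_u\ge0$ is specified below.

Each function $V$ varies by at most $4\rho_n$ on the closure of $Q_u$, and those of the two children agree at $\tau$. So either child $v$ satisfies
$$9\rho_{n-1}\le\bar V_u-\bar V_v-E_u\le26\rho_{n-1}. \tag{3.6}$$
Treating the nodes in order of depth, we use the freedom in $D_u$ to give distinct values of $a$ to distinct nodes with the same set $N$.

The numbers $E_u$ serve to keep each such value at a positive distance from all the others. List the nodes as $u_1,u_2,\dots$ and put $\eta_b=10^{-b}\rho$. Choose $n_1<n_2<\cdots$ so that $n_b$ exceeds the depth of $u_b$ and
$$\sum_{j\ge n_b-1}\rho_j\le\eta_b/300.$$
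At depth $n_b$ we shall take $E_u\in\{0,\eta_b\}$, and at all other depths $E_u=0$.

Let $u$ have depth $n_b$ and put $N=N_{u_b}$. By (3.6), whatever the later choices, each proper descendant $w$ of $u$ with $N_w=N$ satisfies
$$\Big|a_w-\Big(\bar V_u-2\sum_{i\in N}\omega_i^u-E_u\Big)\Big|\le30\sum_{j\ge n_b-1}\rho_j+\eta_b/9<\eta_b/4.$$
Choose $E_u$ so that the expression in parentheses is at least $\eta_b/2$ away from $a_{u_b}$. Then $|a_w-a_{u_b}|\ge\eta_b/4$ for every node $w$ deeper than $n_b$ with $N_w=N$. Only finitely many other nodes remain, so $a_{u_b}$ is isolated as required.

*The sequence.* All $a$'s and $\tau$'s are $O(\rho)$. For small $\rho$, (3.3) and (3.4) show that $g_u$ maximizes $|h_{S_u}'v|$, with a positive margin over the rest of $F$.

Let $u$ have depth $n$, let $v$ be a child of $u$, and let $w$ be a child of $v$. The sets $N_v$ and $N_w$ are disjoint from $N_u$. With $\tau$ as in the definition of $g_u$, this gives
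$$h_{S_w}'g_u=1+(1+a_u)\{V_w(\tau)-V_v(\tau)\}.$$
By (3.6), $V_w(\tau)-V_v(\tau)\le-9\rho_n+8\rho_n<0$. Hence
$$0<h_{S_w}'g_u<1. \tag{3.7}$$

Use the design $\xi_0$ constructed above for the root state. Let $U$ be a neighbourhood of $c^\circ$ so small that, for $c\in U$, the first vector chosen is the $g_u$ of the root, and $c$ is a positive multiple of a vector with first coordinate $1$ and all $|\omega_i|<\rho$. The multiple affects neither the procedure nor the efficiency, so take it to be $1$. Exclude the countably many hyperplanes on which some $\omega_i/\rho$ is a dyadic rational.

Each remaining $c$ determines an infinite branch of the tree. By Lemma 2 and (3.7), the procedure chooses the vectors $g_u$ along this branch in succession. Every design after $\xi_0$ is supported on $e_0,\dots,e_6$ and the latest $g_u$, and is therefore nonsingular. Its value is $(B+O(\rho))^2$. A design on $c^\circ,e_0,\dots,e_6$ attains $(1+\sum|\omega_i|)^2$. For large $R$ and small $\rho$, the efficiency thus stays below $\eta$. ∎
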